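# The Price of Private Information in Coded Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coded machine learning platform pays workers for their time and also bears a cost of delay. We determine how much the workers' private information can raise this total cost. Workers are risk neutral, have independent computation times, and can be fined for a late round. The benchmark is the complete-information optimum with the most valuable worker removed. When throughput has returns to scale at most a known $\kappa$, we give a prior-free, ex post incentive compatible mechanism whose expected cost is at most $\kappa/(1-e^{-\kappa})$ times the benchmark, for every number $N\ge2$ of workers. No smaller constant works for all $N$, even if the platform knows the computation time distributions and a prior on costs. Under the runtime formula of Ding, Fang, Duan, and Huang, the constant is $e/(e-1)\approx1.58$, and both costs and distributions may be private. Under the exact runtime of MDS codes with a common distribution, it is $e/(e-1)$ for shifted exponential workers and $\kappa/(1-e^{-\kappa})$ for Weibull workers of shape $1/\kappa\le1$. Under the exact runtime with heterogeneous private distributions of bounded speed and second moment, a randomized recovery threshold attains $e/(e-1)+o(1)$ in large markets.

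## I. Introduction

### A. Background and Motivations

Coding lets a platform finish a distributed computation without waiting for its slowest workers [2], [3]. Ding et al. [1] studied how to recruit and pay these workers. They reduced worker selection to a ranking by *cost-performance ratio*, and observed numerically that the extra cost of incomplete information eventually vanishes as each type gains workers, though not monotonically.

Their platform knows every worker's computation time distribution and the number of workers of each type. An open market offers neither. A worker can also overstate his speed or hold back a finished result.

Efficient selection does not settle the matter, because the platform must pay for it. Suppose that $N$ identical workers all have zero cost. The Vickrey–Clarke–Groves (VCG) mechanism pays each one for the delay that his absence would cause. Under the runtime formula of [1], these payments double the platform's cost, however large $N$ is. This raises the first question.

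**Question 1.** *What is the most that private information can cost the platform?*

A bound is most useful if an uninformed platform can attain it.

**Question 2.** *Can the best guarantee be attained with few workers, no prior, and private computation time distributions?*

Finally, a worker's bargaining power depends on how hard it is to decode without him.

**Question 3.** *How do the straggling distribution and the recovery threshold affect the answer?*

### B. Contributions

- *A sharp constant for finite markets:* We run VCG with a randomly discounted cost of delay. If returns to scale are at most $\kappa$, the expected cost is within $\rho_\kappa=\kappa/(1-e^{-\kappa})$ of the complete-information optimum without the most valuable worker (Theorem 1). No Bayesian incentive compatible mechanism has a smaller constant for all market sizes (Theorem 3).

- *The one-dimensional metric with private distributions:* Under the runtime formula of [1], $\kappa=1$ always. The mechanism then hires by cost-performance ratio, although a worker's private type contains a whole distribution (Corollary 1).

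- *The effect of straggling:* For MDS codes with a common distribution and the exact runtime, an increasing hazard rate gives $\kappa=1$ at every $N$. Weibull times of shape $1/\kappa<1$ raise the price to exactly $\rho_\kappa$ (Proposition 2 and Corollary 2).

- *A recovery threshold that limits bargaining power:* For heterogeneous workers of bounded speed and second moment, waiting for a random number of extra rows makes the returns to scale of the exact runtime at most $1+o(1)$. The mechanism is incentive compatible at every $N$, and its ratio is at most $e/(e-1)+o(1)$ in large markets (Theorem 2). We do not claim that it is computationally efficient in this scenario.

### C. Related Work

The closest works are [1] and its journal sequel [4], which also treats private performance. They optimize over finitely many parametric types with a known type distribution. Our guarantees need no prior and hold profile by profile.

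Conditioning VCG payments on realized execution is a known technique [5], [6], and has been applied to uncertain durations [7], [8]. Our incentive proof is that standard argument. Such payments can be a large multiple of the value created [9], and our contribution is a sharp bound on payments plus delay. Benchmarks that discount indispensable sellers come from frugal mechanism design [10].

Anari, Goel, and Nikzad [11] obtained the optimal ratio $1-1/e$ for a different problem, maximizing public additive value under a budget. Their result needs a large market, and without one no mechanism exceeds $1/2$ [12]. For $\kappa=1$, our lower bound uses the same form of cost distribution as theirs. Underweighting the buyer's own value appears in scoring auctions [13] and in prior-free procurement from one supplier [14]. For $\kappa=1$, our random discount has the ski-rental distribution of [15].

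Section II gives the model. Section III treats markets of any size, and Section IV treats the exact runtime in large markets. Section V shows that the constants are optimal, and Section VI concludes. All proofs are in the appendices.

## II. System Model and Preliminaries

### A. Platform Modeling: Task Coding and Load Assignment

The platform needs $r$ coded inner products, and any $r$ suffice. A *plan* consists of a nonempty set $S$ of hired workers and loads $\ell_i\ge0$, $i\in S$, with $\sum_i\ell_i\ge r$. As in [1], loads are real numbers. If worker $i$ returns his result at time $T_i$, the amount received by time $t$ is
$$Y(t)=\sum_{i\in S}\ell_i\mathbf 1\{T_i\le t\}.$$

### B. Worker Modeling: Private Costs and Performances

There are $N\ge2$ risk-neutral workers. Worker $i$ has *type* $(c_i,F_i)$. Here $c_i\ge0$ is his cost per unit time, and $F_i$ is the distribution function of his time per row $X_i>0$. The $X_i$ are independent, have finite means, and are unknown when the plan is chosen. In [1], $X_i=a_i+\xi_i/\mu_i$ with $\xi_i$ standard exponential.

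Results are correct, but a worker may choose any return time $T_i\ge\ell_iX_i$. He is *prompt* if equality holds. Following [1], every hired worker is occupied for the overall runtime $T$ and incurs cost $c_iT$. We write $c(S)=\sum_{i\in S}c_i$.

### C. Runtime Scenarios

| Scenario | Loads | Overall runtime $T$ | Distributions |
|---|---|---|---|
| Averaged | arbitrary | first $t$ with $\mathbb E[Y(t)]\ge r$ | private, each $X_i$ bounded away from 0 |
| MDS | all $r/k$, for an integer $k\le\lvert S\rvert$ | first $t$ with $Y(t)\ge r$ | common and public |
| Exact | arbitrary | first $t$ with $Y(t)\ge r$ | private |

The Averaged scenario is the large-system idealization of [3]. It yields the runtime formula used for heterogeneous workers in [1]. The MDS scenario is the equal-performance case of [1], without approximating the runtime. In each scenario, the platform observes $T$.

Let $\tau(S)\in(0,\infty)$ be the least expected runtime of a plan with prompt workers $S$. The minimum is attained (Appendix III). Define the *throughput* $f(S)=1/\tau(S)$, with $f(\emptyset)=0$.

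### D. Game Formulation and Benchmark

The platform commits to a mechanism. Workers report types, the mechanism chooses a plan, and payments $p_i$ follow the computation. The platform's cost is
$$\gamma\,\mathbb E[T]+\sum_i\mathbb E[p_i],$$
where $\gamma>0$ corresponds to $\gamma_1/\gamma_2$ in [1].

**Definition 1 (Incentive Compatibility and Individual Rationality).** A mechanism is *ex post IC* if, at every type profile, truthful reporting and promptness maximize each worker's expected payoff when the others are truthful and prompt. It is *IR* if this payoff is nonnegative.

For $\beta\in[0,1]$, let
$$W(\beta)=\min_{S\ne\emptyset}\big(\beta\gamma+c(S)\big)\tau(S).\tag{1}$$
Let $W_{-i}(\beta)$ be the same minimum over sets that exclude $i$. Define
$$\mathrm{OPT}=W(1),\qquad \Lambda=\max_iW_{-i}(1).$$
Thus $\mathrm{OPT}$ is the cost of a fully informed platform that pays only the workers' costs. The benchmark $\Lambda$ is its cost after losing its most valuable worker.

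Small markets require such an adjustment. Take two identical workers in the Averaged scenario, with $\tau(\{i\})=1$ and $c_2=1$. Suppose that an IC and IR mechanism always costs at most $C\cdot\mathrm{OPT}$. If $\gamma\le c_1=1/(4C)$, its cost is at most $1/2$. It therefore holds worker 2 for expected time at most $1/2$, and worker 1 for at least $1/2$. A worker 1 with cost zero can then earn $1/(8C)$, while $\mathrm{OPT}\le\gamma$. This is a contradiction for small $\gamma$.

## III. Incentive Mechanism Design for Any Number of Workers

### A. The Mechanism and Workers' Decisions

**Mechanism $\mathcal M_\kappa$**, with parameter $\kappa\ge1$:

1. Draw a discount $\beta\in(0,1]$ with density $h(\beta)=\kappa e^{\kappa\beta}/(e^\kappa-1)$.
2. Using the reports, hire a set $S_\beta$ that attains (1), breaking ties in a fixed order. Assign loads that attain $\tau(S_\beta)$.
3. After observing $T$, pay each $i\in S_\beta$ the following amount, also computed from the reports:
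$$p_i=W_{-i}(\beta)-\big(\beta\gamma+c(S_\beta\setminus i)\big)T.\tag{2}$$
Pay the other workers nothing.

**Proposition 1.** *In each scenario, $\mathcal M_\kappa$ is ex post IC and IR for every realization of $\beta$.*

The proof is in Appendix I. Payment (2) is a fixed fee minus a charge per unit of runtime. It covers the worker's cost in expectation, but can be negative after a slow round.

### B. Platform's Cost

One property of the throughput controls the cost.

**Definition 2 (Returns to Scale).** For nonempty $S$, let
$$y_i(S)=1-\frac{f(S\setminus i)}{f(S)},\qquad \kappa(S)=\sum_{i\in S}y_i(S).$$

Here $y_i(S)$ is the fraction of throughput lost without worker $i$, and it is zero for $i\notin S$. Always $\kappa(S)\le|S|$.

**Lemma 1.** *Under $\mathcal M_\kappa$ with truthful and prompt workers,*
$$\mathbb E[p_i]\le\mathbb E_\beta\Big[y_i(S_\beta)\big(W(\beta)+W_{-i}(1)-\mathrm{OPT}\big)\Big]\quad\text{for every } i.$$

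The proof is in Appendix II. A worker may be much harder to replace at some small $\beta$ than at $\beta=1$. The lemma shows that the increasing density absorbs this extra market power. This is why no large-market assumption is needed.

**Theorem 1.** *Let $N\ge2$, and suppose that $\kappa(S)\le\kappa$ for all nonempty $S$. For every cost profile, the expected cost of $\mathcal M_\kappa$ with truthful and prompt workers is at most*
$$\kappa\Lambda+\frac{\kappa\,(\mathrm{OPT}-W(0))}{e^\kappa-1}\;\le\;\rho_\kappa\Lambda,\qquad \rho_\kappa=\frac{\kappa}{1-e^{-\kappa}}.$$

The proof is in Appendix II.

### C. Returns to Scale of Coded Computation

When $X_i$ is bounded away from zero, define
$$\phi_i=\max_{x>0}\frac{F_i(x)}x,\qquad \Omega_i=\frac{c_i}{\phi_i},$$
and let $\lambda_i$ attain the maximum. For shifted exponential workers, these are the performance $\phi$, the cost-performance ratio $\Omega$, and the parameter $\lambda$ of [1].

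**Proposition 2.**

*(a) In the Averaged scenario, $\tau(S)=r/\sum_{i\in S}\phi_i$, and hence $\kappa(S)=1$.*

*(b) In the MDS scenario, let $X_i$ be distributed as $g(\xi^\kappa)$. Here $\xi$ is standard exponential, $\kappa\ge1$, and $g:[0,\infty)\to[0,\infty)$ is nondecreasing and concave. Then $\kappa(S)\le\kappa$.*

*(c) In the Exact scenario, $\kappa(S)\le\sum_{i\in S}\ell_i/r$ for any optimal loads $\ell$ on $S$.*

The proof is in Appendix III. With $\kappa=1$, part (b) covers every distribution with nondecreasing hazard rate. In general it covers shifted Weibull distributions of shape at least $1/\kappa$. Part (c) bounds the returns to scale by the redundancy of an optimal code.

**Corollary 1.** *In the Averaged scenario, $\mathcal M_1$ hires every worker with $\Omega_i<W(\beta)/r$ and none with $\Omega_i>W(\beta)/r$. For every $N\ge2$, its expected cost is at most*
$$\Lambda+\frac{\mathrm{OPT}-r\min_i\Omega_i}{e-1}\;\le\;\frac e{e-1}\Lambda.$$

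The proof is in Appendix III. After sorting by $\Omega$, each of $W(\beta)$ and $W_{-i}(\beta)$ takes one linear scan.

If every type has at least $n\ge2$ workers, with the types, $r$, and $\gamma$ fixed, then both $\Lambda$ and $\mathrm{OPT}$ equal $r\min_i\Omega_i+O(1/n)$. The extra cost is then $O(1/n)$. So the vanishing gap seen in [1] persists when the platform knows neither the distributions nor the type counts.

## IV. Incentive Mechanism Design under the Exact Runtime

We now take the Exact scenario. For a fixed $K\ge1$, we restrict true and reported distributions to the class
$$\mathcal F_K=\{F:\ X\ge1/K\text{ almost surely},\ \mathbb E[X^2]\le K\}.$$
This class allows atoms and polynomial tails. Below, $C$ denotes positive constants that depend only on $K$.

### A. Randomized Recovery Threshold

With unequal loads, workers can be complements: several small results may be useful only together. An asymptotic formula for $\tau(S)$ does not control this effect, since $\kappa(S)$ adds up $|S|$ small differences. We therefore smooth the stopping rule.

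**Definition 3 (Padded Runtime).** For a plan with $n$ workers, total load $L$, and largest load $b$, let $\sigma=n^{1/6}b$. Draw an independent $V>0$ with $\Pr(V>v)=1/(1+v)$. The round ends at the first time $\widetilde T$ with
$$Y(\widetilde T)\ge\min\{r+\sigma V,\;L\}.$$

The platform can always decode at $\widetilde T$. Tildes denote quantities defined with this runtime.

**Lemma 2.** *Let $S$ consist of $n$ workers with distributions in $\mathcal F_K$, and let $t_S=r/\sum_{i\in S}\phi_i$. Then $\tau(S)\ge r/(Kn)$, $t_S\le Cr/n$, and*
$$(1-Cn^{-1/3})\,t_S\le\tau(S)\le\widetilde\tau(S)\le(1+Cn^{-1/6})\,t_S.$$

**Lemma 3.** *Under the same assumptions, $\widetilde\kappa(S)\le1+Cn^{-1/6}$.*

Both proofs are in Appendix IV. Padding costs little time, and it keeps the sum of the workers' marginal contributions from much exceeding their joint throughput.

### B. Platform's Cost

**Theorem 2.** *For distributions in $\mathcal F_K$, mechanism $\mathcal M_1$ with the padded runtime is ex post IC and IR for every $N\ge2$. Let $\mathrm{OPT}$ be the unpadded optimum of the Exact scenario, and let $\theta=\mathrm{OPT}/(\gamma r)$. There is $\theta_0(K)>0$ such that, whenever $\theta\le\theta_0(K)$, the expected cost is at most*
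$$\Big(\frac e{e-1}+C\theta^{1/6}\Big)\mathrm{OPT}.$$
*Moreover, $\theta\le C(1/N+\max_ic_i/\gamma)$ always holds.*

The proof is in Appendix V. The error vanishes when there are many workers and each worker's cost rate is small relative to the cost of delay. The benchmark here is the full optimum, with no worker removed.

## V. Optimality of the Mechanisms

The lower bound gives the platform more knowledge and weaker constraints. It knows the common distribution and a prior on costs. It needs IC and IR only on average over the other workers' costs (*Bayesian IC* and *interim IR*). It may choose a random plan from the reports, pad the round, and use any payments, provided that expected payments and runtimes are finite.

**Theorem 3.** *Let workers have a common known distribution. Suppose that the least expected runtime of $n$ workers satisfies $n^\kappa\tau_n\to A$, for some $\kappa\ge1$ and $0<A<\infty$. There is a bounded cost distribution such that, for independent costs and $\gamma=e^{-\kappa}N$, every Bayesian IC and interim IR mechanism has expected cost at least*
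$$(\rho_\kappa-o(1))\,\mathbb E[\Lambda]\qquad\text{as }N\to\infty.$$

**Corollary 2.** *The smallest ratio to $\Lambda$ that ex post IC and IR mechanisms can guarantee over all $N$, $\gamma$, and type profiles is as follows.*

| Scenario | Optimal ratio |
|---|---|
| Averaged | $e/(e-1)$ |
| MDS, any fixed shifted exponential distribution | $e/(e-1)$ |
| MDS, Weibull distribution of shape $1/\kappa\le1$ | $\kappa/(1-e^{-\kappa})$ |

*The constant $e/(e-1)$ in Theorem 2 is also optimal.*

Both proofs are in Appendix VI. In the Averaged scenario, learning every distribution and the cost prior therefore cannot improve the worst-case ratio. The shape of straggling does matter: under MDS codes, Weibull shapes $1$, $1/2$, and $1/3$ give ratios of about $1.58$, $2.31$, and $3.16$.

## VI. Conclusion

Measured against the optimum without the most valuable worker, private information raises the platform's cost by a worst-case factor of exactly $\kappa/(1-e^{-\kappa})$, where $\kappa$ bounds the returns to scale. A random discount on delay attains this factor without a prior. In the two shifted exponential models of [1], the factor is $e/(e-1)$. For heterogeneous workers under the exact runtime, we obtained this constant only in large markets. The best constant for small markets in that scenario remains open, as does the effect of forbidding fines.

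## Appendix I: Proof of Proposition 1

Fix $\beta$, and let all workers except $i$ be truthful and prompt. Then $W_{-i}(\beta)$ does not depend on what $i$ does. If his report leads to a hired set $S\ni i$, his expected payoff is
$$W_{-i}(\beta)-\big(\beta\gamma+c(S)\big)\mathbb E[T],$$
where the costs and the expectation use the true types.

The available plans do not depend on the reports, and delaying a result never reduces $T$. Hence $\mathbb E[T]\ge\tau(S)$, and the payoff is at most $W_{-i}(\beta)-W(\beta)$. If $i$ is not hired, his payoff is $0\le W_{-i}(\beta)-W(\beta)$.

Truthful and prompt behavior earns exactly $W_{-i}(\beta)-W(\beta)$. This includes the case $i\notin S_\beta$, where the difference is zero. The argument also applies to the padded runtime. ∎

## Appendix II: Proofs of Lemma 1 and Theorem 1

The function $W$ is a minimum of finitely many affine functions with positive slopes. It is therefore continuous and strictly increasing, and $W'(\beta)=\gamma\tau(S_\beta)$ outside a finite set.

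*Proof of Lemma 1.* Fix $i$ and put $\delta=W_{-i}(1)-\mathrm{OPT}$. By (2),
$$\mathbb E[p_i\mid\beta]=W_{-i}(\beta)-W(\beta)+c_i\tau(S_\beta)\mathbf 1\{i\in S_\beta\}.\tag{3}$$

Let $H$ be the distribution function of $\beta$. It is convex on $[0,1]$. Define
$$\Pi(w)=\frac1\gamma\max_S\{wf(S)-c(S)\},$$
where $S=\emptyset$ is allowed. Define $\Pi_{-i}$ in the same way over sets that exclude $i$. For $\beta\ge0$, we have $W(\beta)<w$ if and only if $\beta<\Pi(w)$, and likewise for $W_{-i}$ and $\Pi_{-i}$. For $w\le\mathrm{OPT}$, both $\Pi(w)$ and $\Pi_{-i}(w+\delta)$ lie in $[0,1]$.

The bounded random variables $W(\beta)$ and $W_{-i}(\beta)-\delta$ are both at most $\mathrm{OPT}$. Integrating their distribution functions gives
$$\mathbb E[W_{-i}(\beta)-\delta-W(\beta)]=\int_{-\infty}^{\mathrm{OPT}}\Big[H(\Pi(w))-H(\Pi_{-i}(w+\delta))\Big]dw.\tag{4}$$

For $w\le W(0)$, we have $\Pi(w)=0$, so the integrand is nonpositive. Every other $w$ in the range equals $W(\beta)$ for a unique $\beta\in(0,1]$. Write $S=S_\beta$ and $y=y_i(S)$. Then $\Pi(w)=\beta$ and $\gamma\beta=wf(S)-c(S)$. Using the set $S\setminus i$ in $\Pi_{-i}$,
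$$\gamma\,\Pi_{-i}(w+\delta)\ge(w+\delta)(1-y)f(S)-c(S)+c_i\mathbf 1\{i\in S\}.$$
By convexity, $H(\beta)-H(z)\le h(\beta)(\beta-z)$ for all $z\in[0,1]$. So the integrand in (4) is at most
$$\frac{h(\beta)}\gamma\Big(f(S)\big[y(w+\delta)-\delta\big]-c_i\mathbf 1\{i\in S\}\Big).$$
Substituting $dw=\gamma\tau(S_\beta)\,d\beta$ bounds (4) by
$$\mathbb E\Big[y_i(S_\beta)(W(\beta)+\delta)-\delta-c_i\tau(S_\beta)\mathbf 1\{i\in S_\beta\}\Big].$$
Cancel $-\delta$ on both sides and apply (3). ∎

*Proof of Theorem 1.* For $\beta>0$, we have $y_i(S_\beta)\ge0$, since otherwise removing $i$ would strictly improve (1). Sum Lemma 1 over $i$, use $W_{-i}(1)\le\Lambda$, and add the delay cost $\gamma\tau(S_\beta)=W'(\beta)$. This gives
$$\text{expected cost}\le\mathbb E\Big[\kappa(S_\beta)\big(W(\beta)+\Lambda-\mathrm{OPT}\big)+W'(\beta)\Big].\tag{5}$$
Inequality (5) does not use the hypothesis on $\kappa(S)$. Since $(e^{\kappa\beta}W)'=e^{\kappa\beta}(\kappa W+W')$,
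$$\mathbb E[\kappa W(\beta)+W'(\beta)]=\frac{\kappa\,(e^\kappa\,\mathrm{OPT}-W(0))}{e^\kappa-1}.\tag{6}$$
Inserting $\kappa(S_\beta)\le\kappa$ and (6) into (5) gives the first bound. The second follows from $W(0)\ge0$ and $\mathrm{OPT}\le\Lambda$. ∎

## Appendix III: Optimal Loads and Returns to Scale

Loads, runtimes, and costs all scale with $r$. In Appendices III–V we take $r=1$.

*Existence of optimal loads.* The MDS scenario has finitely many plans, and part (a) below covers the Averaged scenario. In the Exact scenario with prompt workers,
$$T=\min\Big\{\max_{i\in B}\ell_iX_i:\ B\subseteq S,\ \sum_{i\in B}\ell_i\ge1\Big\}.$$
This is lower semicontinuous in $\ell$, and so is its expectation by Fatou's lemma. Loads above 1 can be reduced to 1, so the minimum is attained on a compact set.

The same semicontinuity argument applies to $\widetilde T$, because its threshold is continuous in $\ell$ for fixed $V$. With probability at least $\sigma/(\sigma+L)\ge1/(n+1)$, the padded round waits for every result. So $\mathbb E[\widetilde T]\ge b/(K(n+1))$, which again restricts the search to a compact set.

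*Proof of Proposition 2(a).* The function $F_i(x)/x$ is upper semicontinuous, is zero near 0, and tends to zero at infinity. Hence $\lambda_i$ exists. For $\ell_i>0$, we have $\ell_iF_i(t/\ell_i)\le t\phi_i$, with equality at $\ell_i=t/\lambda_i$. Thus $f(S)=\sum_{i\in S}\phi_i$, and $\kappa(S)=1$.

*Proof of (b).* Singletons have $\kappa(S)=1$, so let $n=|S|\ge2$. Let $m_{j,n}$ be the mean of the $j$-th smallest of $n$ times per row, with $m_{0,n}=g(0)$. Choose $k$ with $\tau_n=m_{k,n}/k$. We have $m_{j,n-1}\ge j\tau_{n-1}$ for $0\le j\le n-1$. It suffices to prove $\tau_n\ge(1-\kappa/n)\tau_{n-1}$.

If $k=n$, then $n\tau_n\ge m_{n-1,n-1}\ge(n-1)\tau_{n-1}$, which is enough.

If $k<n$, put $s=1-k/n$. For independent standard exponentials $\xi_j$, let
$$B=\sum_{j=n-k+1}^{n-1}\frac{\xi_j}j,\qquad D=\frac{\xi_0}{n-k}.$$
By memorylessness, the $k$-th smallest of $n$ standard exponentials is distributed as $\sum_{j=n-k+1}^n\xi_j/j$. So $B$, $B+D$, and $B+sD$ are distributed as the exponential order statistics with indices $(k-1,n-1)$, $(k,n-1)$, and $(k,n)$. Since $B+su\ge s(B+u)$,
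$$(B+sD)^\kappa-B^\kappa=\int_0^D\kappa s(B+su)^{\kappa-1}du\ge s^\kappa\big[(B+D)^\kappa-B^\kappa\big].$$
Apply the monotonicity and concavity of $g$, and take expectations:
$$k\tau_n=m_{k,n}\ge(1-s^\kappa)m_{k-1,n-1}+s^\kappa m_{k,n-1}\ge(k-1+s^\kappa)\tau_{n-1}.$$
Bernoulli's inequality $s^\kappa\ge1-\kappa k/n$ completes the proof.

*Proof of (c).* We show that $y_i(S)\le\ell_i$. This is trivial if $\ell_i\ge1$. Otherwise, the workers other than $i$ deliver at least $1-\ell_i$ by time $T$. After their loads are divided by $1-\ell_i$, they deliver at least 1 by time $T/(1-\ell_i)$. Hence $f(S\setminus i)\ge(1-\ell_i)f(S)$. ∎

*Proof of Corollary 1.* By Appendix II, $S_\beta$ maximizes $\sum_{i\in S}(W(\beta)\phi_i-c_i)$, which gives the threshold rule. Also $W(0)=\min_i\Omega_i$. Apply Theorem 1 with $\kappa=1$. ∎

## Appendix IV: Proofs of Lemmas 2 and 3

Let $T_{\max}=\max_{i\in S}\ell_iX_i$, $x(t)=Y(t)-1$, and $G(x)=\sigma/(\sigma+\max\{x,0\})$. Averaging over $V$ gives
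$$\mathbb E[\widetilde T]=\mathbb E\int_0^{T_{\max}}G(x(t))\,dt.\tag{7}$$

*Proof of Lemma 2.* Markov's inequality gives $F_i(2\sqrt K)\ge3/4$. Hence $3/(8\sqrt K)\le\phi_i\le K$ and $t_S\le C/n$. Also $\lambda_i\ge1/K$.

For the lower bounds, take any loads. A worker who has finished by time $t$ has load at most $Kt$. Therefore $Y(t)\le nKt$, which gives $\tau(S)\ge1/(Kn)$. Moreover,
$$\mathbb E[Y(t)]\le t/t_S,\qquad \operatorname{Var}Y(t)\le Kt\,\mathbb E[Y(t)].$$
At $t=(1-n^{-1/3})t_S$, Chebyshev's inequality gives $\Pr(Y(t)\ge1)\le Cn^{-1/3}$. This proves $\tau(S)\ge(1-Cn^{-1/3})t_S$. Since $\widetilde T\ge T$, we also have $\widetilde\tau(S)\ge\tau(S)$.

For the upper bound, put $\eta=n^{-1/6}$, $t=(1+2\eta)t_S$, and $\ell_i=t/\lambda_i$. Then $\mathbb E[Y(t)]=1+2\eta$, so these loads form a plan. They satisfy
$$b\le Kt\le C/n,\qquad \mathbb E[T_{\max}^2]\le nKb^2\le Cnt^2.$$
Hoeffding's inequality gives
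$$\Pr(Y(t)<1+\eta)\le e^{-2\eta^2/(nb^2)}\le e^{-n^{2/3}/C}.$$
Outside this event, $G(x(u))\le\sigma/\eta\le Cn^{-2/3}$ for all $u\ge t$. By (7) and the Cauchy–Schwarz inequality,
$$\mathbb E[\widetilde T]\le t+Ct\sqrt n\,\big(e^{-n^{2/3}/(2C)}+n^{-2/3}\big)\le(1+Cn^{-1/6})\,t_S.\qquad∎$$

*Proof of Lemma 3.* Since $\widetilde\kappa(S)\le n$, we may assume that $n$ exceeds a constant depending on $K$. Take loads that attain $\widetilde\tau=\widetilde\tau(S)$.

*Case 1: $L<1+b$.* Decoding needs the largest load, so $b/K\le\widetilde\tau\le C/n$. In particular $b<1$. Remove worker $i$ and divide the other loads by $1-\ell_i$. The new plan has total load $L'=(L-\ell_i)/(1-\ell_i)\ge1$ and padding scale $\sigma'\le\sigma/(1-\ell_i)$. By time $\widetilde T/(1-\ell_i)$, it delivers at least
$$\frac{\min\{1+\sigma V,L\}-\ell_i}{1-\ell_i}\ge\min\{1+\sigma'V,L'\}.$$
Thus $\widetilde y_i(S)\le\ell_i$, and $\widetilde\kappa(S)\le L\le1+C/n$.

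*Case 2: $L\ge1+b$.* Removing any worker and keeping the other loads leaves a plan. Neither $\sigma$ nor $T_{\max}$ increases, and $G$ is nondecreasing in $\sigma$. With $Y_i(t)=\ell_i\mathbf 1\{\ell_iX_i\le t\}$, equation (7) gives
$$\widetilde\tau(S\setminus i)-\widetilde\tau\le\mathbb E\int_0^{T_{\max}}\big[G(x-Y_i)-G(x)\big]dt.$$
The integrand is zero when $x\le0$. For $x>0$, put $x'=\max\{x-Y_i,0\}$. Then $(\sigma+x)/(\sigma+x')\le1+b/\sigma$, so the integrand equals
$$\frac{\sigma(x-x')}{(\sigma+x)(\sigma+x')}\le(1+n^{-1/6})\frac{\sigma Y_i}{(\sigma+x)^2}.$$
Since $\sum_iY_i=1+x$,
$$\sum_{i\in S}\big(\widetilde\tau(S\setminus i)-\widetilde\tau\big)\le(1+n^{-1/6})(I_0+I_1),\qquad I_j=\mathbb E\int_0^{T_{\max}}\frac{\sigma x^j\,\mathbf 1\{x>0\}}{(\sigma+x)^2}\,dt.\tag{8}$$

The integrand of $I_1$ is at most $G(x)\mathbf 1\{x\ge0\}$. The times with $x<0$ contribute the unpadded expected runtime to (7). So Lemma 2 gives
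$$I_1\le\widetilde\tau-\tau(S)\le Cn^{-1/6}\,\widetilde\tau.$$

To bound $I_0$, divide all loads by $1-\varepsilon$. After rescaling time in (7), the new expected padded runtime is
$$\frac1{1-\varepsilon}\,\mathbb E\int_0^{T_{\max}}G(x+\varepsilon)\,dt.$$
By optimality of the original loads, this is at least $\widetilde\tau$. Therefore
$$\mathbb E\int_0^{T_{\max}}\frac{G(x)-G(x+\varepsilon)}\varepsilon\,dt\le\widetilde\tau.$$
The integrand is nonnegative. Letting $\varepsilon\downarrow0$, Fatou's lemma gives $I_0\le\widetilde\tau$.

Finally, $1-1/z\le z-1$ for $z>0$, so $\widetilde y_i(S)\le(\widetilde\tau(S\setminus i)-\widetilde\tau)/\widetilde\tau$. The lemma follows from (8). ∎

## Appendix V: Proof of Theorem 2

Appendix I gives IC and IR. Hiring all workers and using Lemma 2 gives $\mathrm{OPT}\le C(\gamma+N\max_ic_i)/N$, which is the bound on $\theta$.

Let $S^*$ attain $\mathrm{OPT}$. By Lemma 2, $\mathrm{OPT}\ge\gamma/(K|S^*|)$, so $|S^*|\ge1/(K\theta)$. Removing one worker reduces $\sum_{j\in S^*}\phi_j$ by a fraction at most $C\theta$. For small $\theta$, Lemma 2 therefore gives $\widetilde\tau(S^*\setminus i)\le(1+C\theta^{1/6})\tau(S^*)$ for every $i$. Hence
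$$\widetilde W(1)\le\widetilde\Lambda\le(1+C\theta^{1/6})\,\mathrm{OPT}\le2\,\mathrm{OPT}.\tag{9}$$

The set $S_\beta$ hired by the padded mechanism satisfies
$$\frac{\beta\gamma}{K|S_\beta|}\le\widetilde W(\beta)\le2\,\mathrm{OPT}.$$
So $|S_\beta|\ge\beta/(2K\theta)$, and Lemma 3 gives $\widetilde\kappa(S_\beta)\le1+C(\theta/\beta)^{1/6}$.

The proofs of (5) and (6) apply unchanged to the padded runtime. Use them with $\kappa=1$, noting that $0\le\widetilde W(\beta)+\widetilde\Lambda-\widetilde W(1)\le\widetilde\Lambda$. The expected cost is at most
$$\Big(\frac e{e-1}+C\theta^{1/6}\,\mathbb E[\beta^{-1/6}]\Big)\widetilde\Lambda.$$
The expectation is a finite absolute constant, so (9) completes the proof. ∎

## Appendix VI: Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* Let $\alpha=e^{-\kappa}$, so that $\gamma=\alpha N$. For $q\in(0,1]$, define
$$R(q)=(q^\kappa-\alpha)^+,\qquad Q(q)=R(q)/q,\qquad \psi(q)=\kappa q^{\kappa-1}\mathbf 1\{q>1/e\}.$$
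The function $Q$ is zero up to $1/e$ and strictly increasing afterwards. The function $\psi$ is nondecreasing, and $R(q)=\int_0^q\psi$. Set $c_i=Q(U_i)$, where the $U_i$ are independent and uniform on $(0,1]$.

*Step 1: the benchmark.* Integration gives $\mathbb E[c_i]=(1-\alpha)/\kappa-\alpha$. Hiring all remaining workers shows that $\Lambda\le(\gamma+\sum_ic_i)\tau_{N-1}$. Thus
$$\mathbb E[\Lambda]\le(1+o(1))\,\frac{1-\alpha}\kappa\,AN^{1-\kappa}.\tag{10}$$

*Step 2: payments.* We use Myerson's envelope argument [16]. Let $z_i(c)=\mathbb E[T\mathbf 1\{i\in S\}\mid c_i=c]$, and let $u_i(c)$ be the interim payoff. Bayesian IC gives
$$u_i(c)\ge u_i(c')+(c'-c)z_i(c')\qquad\text{for }c,c'\in[0,Q(1)].$$
So $u_i$ is convex with subgradient $-z_i$. Together with interim IR, this yields $u_i(c)\ge\int_c^{Q(1)}z_i$. By Fubini's theorem,
$$\mathbb E[p_i]=\mathbb E[c_iz_i(c_i)+u_i(c_i)]\ge\int_{1/e}^1\big(Q(q)+qQ'(q)\big)z_i(Q(q))\,dq=\mathbb E[\psi(U_i)z_i(c_i)].$$
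Given the $U_i$ and the chosen plan, the expected runtime is at least $\tau_{|S|}$. The platform's expected cost is therefore at least
$$\mathbb E\Big[\min_{S\ne\emptyset}\Big(\gamma+\sum_{i\in S}\psi(U_i)\Big)\tau_{|S|}\Big].\tag{11}$$

*Step 3: every set is expensive.* Let
$$\varepsilon_N=\sup_{0\le s\le\kappa}\Big|\frac1N\sum_{i=1}^N(s-\psi(U_i))^+-\mathbb E(s-\psi(U_1))^+\Big|.$$
This is at most $\kappa$ times the uniform distance between the empirical and true distribution functions of $\psi(U_1)$. By the Glivenko–Cantelli theorem, $\mathbb E[\varepsilon_N]\to0$.

For a set $S$ of size $n$, put $q=n/N$ and $s=\psi(q)$. Then $\mathbb E(s-\psi(U_1))^+=sq-R(q)$, and
$$\sum_{i\in S}\psi(U_i)\ge sn-\sum_{i=1}^N(s-\psi(U_i))^+\ge N\big(R(q)-\varepsilon_N\big).$$
Since $\alpha+R(q)=\max\{\alpha,q^\kappa\}$, expression (11) is at least
$$N\,\mathbb E\big[(1-\varepsilon_N/\alpha)^+\big]\min_{1\le n\le N}\max\{\alpha,(n/N)^\kappa\}\,\tau_n.$$
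Fix $\zeta>0$. For all $n$ above a constant depending on $\zeta$, we have $(n/N)^\kappa\tau_n\ge(1-\zeta)AN^{-\kappa}$. For the finitely many smaller $n$, we have $\alpha\tau_n\ge AN^{-\kappa}$ once $N$ is large. So (11) is at least $(1-o(1))AN^{1-\kappa}$. Comparing with (10) proves the theorem. ∎

*Proof of Corollary 2.* The upper bounds follow from Theorem 1 and Proposition 2. Ex post IC and IR imply Bayesian IC and interim IR, so it remains to check the hypothesis of Theorem 3.

For identical workers in the Averaged scenario, $\tau_n=r/(n\phi)$.

In the Exact scenario with a common distribution in $\mathcal F_K$, Lemma 2 gives $n\tau_n\to r/\phi$. The instances of Theorem 3 have $\theta=O(1/N)$ and $\mathrm{OPT}\le\Lambda$. So the constant in Theorem 2 is optimal.

For identical workers, the plan used in Lemma 2 has equal loads $\ell$. Reducing them to $r/\lceil r/\ell\rceil$ gives an MDS plan that is no slower. Thus $n\tau_n\to r/\phi$ also holds in the MDS scenario, for every shifted exponential distribution with positive shift. Zero shift is the Weibull case with $\kappa=1$.

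Finally, let $X=\xi^\kappa$, which is Weibull of shape $1/\kappa$. Its $k$-th order statistic among $n$ samples has mean
$$\mathbb E\Big(\sum_{j=n-k+1}^n\frac{\xi_j}j\Big)^\kappa\ge\sum_{j=n-k+1}^n\frac{\mathbb E[\xi_j^\kappa]}{n^\kappa}=\frac{k\,\Gamma(1+\kappa)}{n^\kappa},$$
with equality for $k=1$. Hence $\tau_n=r\,\Gamma(1+\kappa)n^{-\kappa}$. ∎
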